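# The Unavoidable Price of Katsuno–Mendelzon Updates with Literal Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updating a knowledge base by changing each of its models as little as possible is computationally expensive under the familiar notions of closeness, both in classical logic and for answer-set programs viewed through their SE-models. This leaves open whether the cost is due to those notions or to the underlying postulates.

We show that it is due to the postulates, once *literal inertia* is assumed: updating one consistent set of facts by another yields, up to equivalence, the first set overwritten by the second. Every operator that satisfies literal inertia and Katsuno and Mendelzon's postulates has $\Pi^P_2$-hard query answering. This holds in classical logic and under SE-models. It also holds, for inputs built from facts by conjunction and disjunction, under every monotonic characterisation that has these connectives and in which a set of facts is satisfiable exactly when it is consistent.

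If such an operator is based on SE-models and never makes unmentioned atoms true, then its update sequences have no polynomial-size translation into disjunctive programs, even with auxiliary atoms, unless the polynomial hierarchy collapses. Taking success and syntax independence for granted, three postulates are responsible. Dropping any one of them admits an operator that satisfies the other seven and escapes both lower bounds.

## 1 Introduction

Answer-Set Programming (ASP) (Gelfond and Lifschitz 1988) owes much of its success to its solvers. A semantics for updating programs is therefore most useful when updates can be handed to those solvers as well.

The semantics based on causal rejection have this property, as they come with polynomial translations into ordinary programs (Alferes et al. 2000; Eiter et al. 2002). However, they depend on the syntax of rules. Updates in classical logic are instead defined on models and governed by the postulates of Katsuno and Mendelzon (1991), the *KM postulates*.

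Slota and Leite (2014) carried the KM postulates over to programs by means of SE-models. They proved a representation theorem, defined a counterpart of Winslett's operator (Winslett 1990), and showed that its query answering problem is $\Pi^P_2$-complete. They also showed that no operator based on SE-models respects both *support* and *fact update*. One may respond by giving up support, or by replacing SE-models with a richer characterisation. Either response leaves a basic question open: is there any KM operator that treats facts correctly and is computationally better behaved than Winslett's?

As far as we know, this is open in classical logic too. The known lower bounds at the second level of the polynomial hierarchy concern individual operators (Eiter and Gottlob 1992; Liberatore and Schaerf 1996; Liberatore 2000), and so do the size bounds that allow auxiliary atoms (Cadoli et al. 1999). Bounds for whole classes of operators stay at the first level. Nebel (1998) derives NP-hardness and co-NP-hardness from the revision postulates. Closest to our work, Delgrande et al. (2008) consider *sensible* operators, defined by a condition on updates by literals that is akin to ours. They show that the results of such operators cannot always be written as equivalent formulae of polynomial size unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The known cheaper update operators violate several KM postulates (Herzig and Rifi 1999; Fang et al. 2018).

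In this paper we answer the question negatively for operators with *literal inertia*, the strengthening of fact update from equality of answer sets to equivalence. Our results are as follows.

1. Literal inertia and five of the KM postulates make query answering $\Pi^P_2$-hard. This applies to classical models, to SE-models, and to every richer characterisation that has conjunction and disjunction and interprets facts in the expected way (Theorem 3).
2. If such an operator is based on SE-models and never makes unmentioned atoms true, then it cannot be compiled into ASP unless the polynomial hierarchy collapses (Theorem 12).
3. Under the same conditions, and given success and syntax independence, these obstacles arise exactly when the fifth, sixth and eighth postulates are all imposed (Theorem 15).

We assume nothing else about the operator, not even computability. The main step is therefore a reduction that works however the operator chooses among closest models.

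Section 2 recalls the background. Section 3 proves the bound for query answering and Section 4 the bound for answer sets. Section 5 identifies the responsible postulates and Section 6 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

An *alphabet* $\mathcal A$ is a finite set of atoms, and an *interpretation* is a subset of it. A *literal* is an atom $p$ or its negation ${\sim}p$, read as $\neg p$ in classical logic. A set of literals is *consistent* if it contains no complementary pair.

For consistent sets of literals $F$ and $G$, let $F\triangleleft G$ consist of $G$ and those literals of $F$ whose atoms do not occur in $G$. Similarly, $J\triangleleft G$ is the interpretation that satisfies $G$ and agrees with the interpretation $J$ on all other atoms. With $\div$ denoting symmetric difference, the members of a set $\mathcal N$ of interpretations that are *closest* to $J$ form the set

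$$\min(\mathcal N,J)=\{L\in\mathcal N\mid \text{no } L'\in\mathcal N \text{ has } L'\div J\subsetneq L\div J\}.$$

For a formula $\mu$, we write $\min(\mu,J)$ when $\mathcal N$ is its set of models.

### 2.1 Belief Update

Suppose that each knowledge base $P$ has a set of models $[\![P]\!]$. We write $P\models Q$ for inclusion and $P\equiv Q$ for equality of these sets. The operations $\dot\wedge$ and $\dot\vee$ yield their intersection and union. An *update operator* $\oplus$ is a binary function on knowledge bases, and the KM postulates are the following.

- **(P1)** $P\oplus U\models U$.
- **(P2)** If $P\models U$, then $P\oplus U\equiv P$.
- **(P3)** If $P$ and $U$ have models, then so does $P\oplus U$.
- **(P4)** If $P\equiv Q$ and $U\equiv V$, then $P\oplus U\equiv Q\oplus V$.
- **(P5)** $(P\oplus U)\mathbin{\dot\wedge}V\models P\oplus(U\mathbin{\dot\wedge}V)$.
- **(P6)** If $P\oplus U\models V$ and $P\oplus V\models U$, then $P\oplus U\equiv P\oplus V$.
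- **(P7)** If $P$ is basic, then $(P\oplus U)\mathbin{\dot\wedge}(P\oplus V)\models P\oplus(U\mathbin{\dot\vee}V)$.
- **(P8)** $(P\mathbin{\dot\vee}Q)\oplus U\equiv(P\oplus U)\mathbin{\dot\vee}(Q\oplus U)$.

Postulates (P1) and (P4) are *success* and *syntax independence*. A classical formula is *basic* if it has exactly one model.

In statements about complexity, an operator is a family with one member for each alphabet. The members need not be related in any way. *Query answering* is the problem of deciding, given an alphabet and $P,U,Q$ over it, whether $P\oplus U\models Q$.

### 2.2 Computational Complexity

We use the classes $\Theta^P_2\subseteq\Delta^P_2\subseteq\Sigma^P_2\cap\Pi^P_2$. The first two contain the problems decidable in polynomial time with logarithmically and polynomially many calls to an NP oracle, respectively.

Given a formula $\nu(u_1,\dots,u_n,v_1,\dots,v_m)$, a *witness* for $x\in\{0,1\}^n$ is a vector $y\in\{0,1\}^m$ such that $\nu(x,y)$ is true. We rely on three standard results.

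- **(C1)** Deciding whether every $x$ has a witness, for $\nu$ in 3CNF, is $\Pi^P_2$-complete. Moreover, for each language $\mathcal L\in\Pi^P_2$ one can compute, in time polynomial in $t$, a 3CNF $\nu_t$ with $n\ge t$ such that $w\in\{0,1\}^t$ belongs to $\mathcal L$ if and only if every $x$ with prefix $w$ has a witness (Stockmeyer 1976; Wrathall 1976).
- **(C2)** Given CNFs $\nu_1,\dots,\nu_k$, it is $\Theta^P_2$-hard to decide whether the largest index of a satisfiable one, taken to be 0 if there is none, is odd (Wagner 1987).
- **(C3)** If $\Pi^P_2\subseteq\Sigma^P_2/\mathrm{poly}$, then the polynomial hierarchy collapses (Yap 1983).

### 2.3 Logic Programming

A *program* is a set of rules $H^+;{\sim}H^-\leftarrow B^+,{\sim}B^-$, where the four components are sets of atoms. It is *non-disjunctive* if no head has more than one literal. We identify a literal with the corresponding fact.

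The reduct $P^J$ contains $H^+\leftarrow B^+$ for each rule of $P$ with $H^-\subseteq J$ and $B^-\cap J=\emptyset$. A pair $X=(I,J)$ with $I\subseteq J$ is an *SE-model* of $P$ if $J$ classically satisfies $P$ and $I$ satisfies $P^J$ (Turner 2003). We put $X^*=(J,J)$, and write $\mathrm{SE}(P)$ and $\mathrm{Mod}(P)$ for the SE-models and the classical models of $P$. Thus $J\in\mathrm{Mod}(P)$ if and only if $(J,J)\in\mathrm{SE}(P)$. An interpretation $J$ is an *answer set* of $P$ if $(J,J)\in\mathrm{SE}(P)$ and no other SE-model has second component $J$.

The sets of the form $\mathrm{SE}(P)$ are exactly the sets of such pairs that are closed under $X\mapsto X^*$ (see Delgrande et al. 2013). Hence programs admit $\dot\wedge$ and $\dot\vee$. A program is *basic* if its set of SE-models is $\{X,X^*\}$ for some $X$.

A *rule update operator* is an update operator on programs, with the postulates read in terms of SE-models. It respects *fact update* if, for all consistent sets of facts $F$ and $G$, the atoms that belong to $F\triangleleft G$ form the unique answer set of $F\oplus G$ (Slota and Leite 2014).

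The expressive power of programs is given by the following result.

- **(C4)** Deciding whether a program has an answer set with a given restriction to a given set of atoms is in $\Sigma^P_2$. Conversely, from a 3DNF $\theta(u,v)$ one can compute in polynomial time a program whose answer sets, restricted to $u$, are exactly the models of $\forall v\,\theta$ (Eiter and Gottlob 1995).

## 3 Query Answering under Literal Inertia

To cover characterisations richer than SE-models, we isolate the few properties of models that we need.

**Definition 1 (Standard characterisation).** A *standard characterisation* over $\mathcal A$ consists of a set of knowledge bases, an assignment of a set $[\![P]\!]\subseteq\Omega$ to each of them, where $\Omega$ is arbitrary, and operations $\dot\wedge,\dot\vee$ as in Section 2.1. Every consistent set of literals $F$ must be a knowledge base, and for all such $F$ and all atoms $p$,

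$$[\![F]\!]=\bigcap_{l\in F}[\![\{l\}]\!]\neq\emptyset \qquad\text{and}\qquad [\![\{p\}]\!]\cap[\![\{{\sim}p\}]\!]=\emptyset .$$

Formulae with classical models and programs with SE-models are examples, as are programs with the RE-models of Slota and Leite (2017). In an arbitrary standard characterisation, we take the inputs of query answering to be expressions built from literals by $\dot\wedge$ and $\dot\vee$. We only need conjunctions of disjunctions of literals. In the three examples these are CNFs and programs with empty rule bodies.

**Definition 2 (Literal inertia).** An operator satisfies *literal inertia* if $F\oplus G\equiv F\triangleleft G$ for all consistent sets of literals $F$ and $G$.

Winslett's operator satisfies this condition. For rule update operators, it is fact update stated up to strong equivalence. It thus also requires a fact ${\sim}p$ to persist when the update does not mention $p$.

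Our main result is the following.

**Theorem 3 (Lower bound for query answering).** *Fix a standard characterisation for each alphabet. If $\oplus$ satisfies literal inertia, (P1), (P4), (P5), (P6) and (P8), then query answering for $\oplus$ is $\Pi^P_2$-hard. A single polynomial-time many-one reduction works for all such characterisations and operators.*

We first determine what the hypotheses tell us about $\oplus$. Fix a non-empty $B\subseteq\mathcal A$, and for $L\subseteq B$ let $F_L=L\cup\{{\sim}p\mid p\in B\setminus L\}$. The sets $[\![F_L]\!]$ are non-empty and pairwise disjoint. For a CNF $\chi$ over $B$ without empty clauses, let $\langle\chi\rangle$ be the conjunction of its clauses and of $\{p\}\mathbin{\dot\vee}\{{\sim}p\}$ for all $p\in B$. Then

$$[\![\langle\chi\rangle]\!]=\bigcup_{L\models\chi}[\![F_L]\!].\tag{1}$$

**Lemma 4 (Closest models).** *Let $\oplus$ satisfy literal inertia, (P1), (P5) and (P6). Suppose that $[\![U]\!]=\bigcup_{L\in\mathcal N}[\![F_L]\!]$ for a non-empty set $\mathcal N$ of subsets of $B$. Let $J\subseteq B$, and let $H$ be a consistent set of literals over $\mathcal A\setminus B$. Then*

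$$\emptyset\neq[\![(F_J\cup H)\oplus U]\!]\subseteq\bigcup_{L\in\min(\mathcal N,J)}[\![F_L\cup H]\!].$$

*Proof.* See Appendix A. ∎

For revision of complete theories, Peppas et al. (2015) obtain an analogous condition from Parikh's relevance axiom.

**Lemma 5 (Decomposition).** *Let $\oplus$ satisfy (P4) and (P8). If $[\![P]\!]=[\![P_1]\!]\cup\dots\cup[\![P_k]\!]$ with $k\ge1$, then $[\![P\oplus U]\!]=\bigcup_i[\![P_i\oplus U]\!]$. In particular, $Q\models P$ implies $Q\oplus U\models P\oplus U$.*

*Proof.* Replace $P$ by $P_1\mathbin{\dot\vee}\dots\mathbin{\dot\vee}P_k$ using (P4), and apply (P8) repeatedly. For the second claim, use $[\![P]\!]=[\![P]\!]\cup[\![Q]\!]$. ∎

So the operator selects *some* closest models, and we have no control over which. The reduction of Eiter and Gottlob (1992), reused by Slota and Leite, does not survive this freedom, because it starts from a single interpretation and needs all of its closest models. An operator that compares differences lexicographically keeps just one of them, and finds it with polynomially many NP calls.

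We instead use one initial interpretation $J_x$ for each vector $x$. We arrange that *every* model closest to $J_x$ reveals whether $x$ has a witness. The danger is that the operator changes $x$ into another vector that does have one. To prevent this, we store each bit redundantly, so that changing it is always strictly more expensive than declaring failure.

Let $\nu(u_1,\dots,u_n,v_1,\dots,v_m)$ be a 3CNF with $n\ge1$, and define the set of *fields*

$$\Lambda=\{u_1,\dots,u_n,\ v_1,\dots,v_m,\ \rho_1,\dots,\rho_{n+1}\}.$$

The set $B$ is divided into $n$ *rows*. Row $i$ consists of an *anchor* atom $c_i$ and atoms $a_{i,k}$ and $b_{i,k}$ for all $k\in\Lambda$. Given $L\subseteq B$, regarded as a function into $\{0,1\}$, put

$$\alpha_i=\{k\mid L(a_{i,k})\ne L(c_i)\},\qquad \beta_i=\{k\mid L(b_{i,k})\ne L(c_i)\},\qquad D_i=\alpha_i\cup\beta_i .$$

The anchors and the sets $\alpha_i,\beta_i$ can be chosen freely, and they determine $L$. We call $D_i$ the *content* of row $i$ and also read it as a truth assignment to the fields. The *rank* $r_i$ is the number of fields $\rho_s$ in $D_i$. A row is *full* if its rank is $n+1$.

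**Definition 6 (Admissible interpretation).** An interpretation $L\subseteq B$ is *admissible* if the following hold for all rows $i$.

- **(A1)** $\alpha_i=\emptyset$ or $\beta_i=\emptyset$.
- **(A2)** For $1\le s\le n$, if $\rho_{s+1}\in D_i$, then $\rho_s\in D_i$. If $\rho_{n+1}\in D_i$, then $D_i=\Lambda$.
- **(A3)** $\rho_1\in D_1$.
- **(A4)** If $1\le r_i\le n$, then $D_i$ satisfies $\nu$, and $r_j>r_i$ for every $j$ with $D_i(u_j)\neq L(c_j)$.

A full row declares failure. A row of rank between 1 and $n$ offers a model of $\nu$, and defers to a row of higher rank wherever that model contradicts an anchor. The ranks let us say with short clauses that some row declares failure or holds a witness.

Indeed, (A1)–(A3) are conjunctions of conditions on at most five atoms each. In the presence of (A2), condition (A4) is equivalent to the following implications, for all rows $i,j$, all clauses $\gamma$ of $\nu$ and all $s\le n$:

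- if $\rho_1\in D_i$ and $\rho_{n+1}\notin D_i$, then $D_i$ satisfies $\gamma$;
- if $\rho_s\in D_i$, $\rho_{n+1}\notin D_i$ and $D_i(u_j)\ne L(c_j)$, then $\rho_{s+1}\in D_j$.

Each of these involves at most eleven atoms. We can therefore compute three formulae in polynomial time:

- an 11CNF $\mu$ whose models are the admissible interpretations;
- a 2CNF $\phi$ stating that all contents are empty;
- a 2CNF $\psi$ stating that no content includes $\rho_{n+1}$.

The formula $\phi$ has exactly one model $J_x$ for each vector $x$ of anchor values. The formula $\mu$ has a model for each such vector too, obtained by taking $\alpha_i=\Lambda$ and $\beta_i=\emptyset$ for all $i$, or the other way round.

**Example 7.** Let $\nu=(u_1\vee v_1)\wedge(u_1\vee\neg v_1)$, so that only $x=1$ has a witness. The models of $\mu$ closest to $J_1$ have anchor 1 and content $\{u_1,\rho_1\}$. Consider the one with $\alpha_1=\emptyset$. It makes $c_1$ and all atoms $a_{1,k}$ true. Seen from $J_0=\emptyset$, it is therefore strictly farther away than $\{a_{1,k}\mid k\in\Lambda\}$, which is admissible, has anchor 0 and declares failure.

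**Proposition 8 (Closest admissible interpretations).** *Let $x\in\{0,1\}^n$ and $L\in\min(\mu,J_x)$. Then*

*a) $L(c_i)=x_i$ for all $i$;*

*b) $L\models\psi$ if and only if $x$ has a witness.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* Take $\mathcal A=B$. By (1) and Lemma 5,

$$[\![\langle\phi\rangle\oplus\langle\mu\rangle]\!]=\bigcup_x[\![F_{J_x}\oplus\langle\mu\rangle]\!].$$

By Lemma 4, each set in this union is non-empty. By Lemma 4 and Proposition 8, it is included in $[\![\langle\psi\rangle]\!]$ if $x$ has a witness, and is disjoint from $[\![\langle\psi\rangle]\!]$ otherwise. Hence $\langle\phi\rangle\oplus\langle\mu\rangle\models\langle\psi\rangle$ if and only if every $x$ has a witness, and (C1) applies. ∎

For programs, disjunction is not the source of the difficulty.

**Corollary 9.** *For every rule update operator satisfying the hypotheses of Theorem 3, query answering is $\Pi^P_2$-hard even for non-disjunctive programs. So is deciding, for non-disjunctive $P$ and $U$, whether all answer sets of $P\oplus U$ satisfy a given 2CNF.*

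*Proof.* See Appendix A. ∎

By contrast, the second problem is in co-NP for the causal rejection semantics cited in the introduction.

## 4 Answer Sets of Semantic Rule Updates

Disjunctive programs can express problems at the second level of the polynomial hierarchy. Theorem 3 therefore does not yet rule out an implementation in ASP. To rule it out we need one very weak consequence of support (cf. Slota 2012).

**Definition 10 (Language conservation).** A rule update operator satisfies *language conservation* if every atom in an answer set of $P\oplus U$ occurs in $P$ or in $U$.

We adopt a generous notion of implementation. It allows auxiliary atoms and places no limit on the effort spent finding the translation. Iterated updates are evaluated from left to right.

**Definition 11 (Compilable operator).** A rule update operator is *compilable* if for every alphabet $\mathcal A$ and every sequence $P_0,\dots,P_k$ of programs over it, there is a program $T$ over a possibly larger alphabet such that:

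- the size of $T$ is bounded by a fixed polynomial in the size of $\mathcal A$ and the sequence;
- the answer sets of $T$, restricted to $\mathcal A$, are exactly those of $P_0\oplus\dots\oplus P_k$.

**Theorem 12 (Lower bound for answer sets).** *Let $\oplus$ be a rule update operator satisfying literal inertia, language conservation, (P1), (P4), (P5), (P6) and (P8).*

*a) Deciding whether a given interpretation is an answer set of $P\oplus U\oplus G$ is $\Pi^P_2$-hard under polynomial-time conjunctive truth-table reductions. This holds even if $P$ and $U$ are non-disjunctive and $G$ is a set of facts.*

*b) If $\oplus$ is compilable, then $\Pi^P_2\subseteq\Sigma^P_2/\mathrm{poly}$ and the polynomial hierarchy collapses.*

*Proof.* See Appendix B. ∎

The idea is to add an atom $z$ that neither the facts describing $J_x$ nor the update mention. Language conservation forces the operator to produce SE-models that prevent $z$ from being true in an answer set. The second update erases almost all atoms. The SE-models coming from vectors without a witness then block a few designated answer sets.

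## 5 The Postulates Responsible for the Lower Bounds

Postulates (P2), (P3) and (P7) played no role above. We now show that each of (P5), (P6) and (P8) is needed.

Let $\mathcal M$ and $\mathcal N$ be sets of interpretations and $J\in\mathcal M$. We define four *selections* $\sigma_h(J,\mathcal M,\mathcal N)\subseteq\mathcal N$. All of them equal $\{J\}$ if $J\in\mathcal N$ and are empty if $\mathcal N$ is empty. In the remaining cases:

- $\sigma_0$ is $\min(\mathcal N,J)$.
- $\sigma_5$ is $\{L\}$ if some $L\in\mathcal N$ is *least from $J$*, meaning that $L\div J\subseteq L'\div J$ for all $L'\in\mathcal N$. Otherwise it is $\mathcal N$.
- $\sigma_6$ contains those $L\in\mathcal N$ for which no $p\in L\div J$ has $L\div\{p\}\in\mathcal N$.
- $\sigma_8$ contains those $L\in\mathcal N$ for which $|L\div J|$ equals the least Hamming distance $d(\mathcal M,\mathcal N)$ between a member of $\mathcal M$ and a member of $\mathcal N$.

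The selection $\sigma_0$ is Winslett's. The selection $\sigma_8$ is that of Dalal (1988), which Delgrande et al. (2013) adapted to program revision.

**Definition 13 (Operator induced by a selection).** For $h\in\{0,5,6,8\}$, let $P\oplus_hU$ be a program whose set of SE-models is $\bigcup_{X\in\mathrm{SE}(P)}E_X(P,U)$. Here $E_X(P,U)=\{X,X^*\}$ if $X\in\mathrm{SE}(U)$. Otherwise, for $X=(I,J)$,

$$E_X(P,U)=\{(K,L)\in\mathrm{SE}(U)\mid L\in\sigma_h(J,\mathrm{Mod}(P),\mathrm{Mod}(U)),\ L\setminus K\subseteq J\setminus I\}.$$

Such a program exists because each $E_X(P,U)$ is closed under $Y\mapsto Y^*$.

**Proposition 14 (Properties of the induced operators).** *All four operators satisfy literal inertia and language conservation. Moreover:*

*a) $\oplus_0$ satisfies (P1)–(P8), and its query answering is in $\Pi^P_2$.*

*b) For $h\in\{5,6,8\}$, the operator $\oplus_h$ satisfies all postulates other than (P$h$) and is compilable in polynomial time. Query answering is in co-NP for $\oplus_6$, and in $\Theta^P_2$ for $\oplus_5$ and $\oplus_8$.*

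*Proof.* See Appendix C. ∎

Part a) shows that the hypotheses of Theorems 3 and 12 are satisfiable and that Theorem 3 is tight. Part b) yields a classification.

**Theorem 15 (Classification of sets of postulates).** *Assume that the polynomial hierarchy does not collapse. Let $S$ be a subset of (P1)–(P8) containing (P1) and (P4). Consider the rule update operators that satisfy $S$, literal inertia and language conservation. The following are equivalent:*

*a) $S$ omits at least one of (P5), (P6) and (P8).*

*b) One of these operators has query answering in $\Theta^P_2$.*

*c) One of these operators is compilable.*

*Proof.* By Proposition 14, a) implies b) and c). If a) fails, then b) gives $\Pi^P_2\subseteq\Sigma^P_2$ by Theorem 3, and c) gives a collapse by Theorem 12. ∎

Postulate (P8) is the characteristic postulate of update as opposed to revision. Without it, the operator $\oplus_8$ is optimal.

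**Proposition 16 (Lower bound without (P8)).** *If a rule update operator satisfies (P1), (P4), (P5) and (P6) and respects fact update, then its query answering is $\Theta^P_2$-hard.*

*Proof.* See Appendix C. ∎

Thus, given literal inertia and the other seven postulates, adding (P8) raises the least attainable complexity from $\Theta^P_2$-complete to $\Pi^P_2$-complete.

## 6 Conclusion

We have shown that the complexity of Winslett's operator cannot be lowered by choosing a different notion of closeness. In every standard characterisation, literal inertia and the KM postulates already force $\Pi^P_2$-hardness. For SE-models, language conservation additionally excludes any polynomial-size translation into ASP, unless the polynomial hierarchy collapses.

This affects both responses to the impossibility theorem of Slota and Leite. Weakening support to language conservation does not lead to a compilable KM operator with literal inertia, barring such a collapse. Moving to a richer standard characterisation does not make query answering easier. Approaches that treat a program as a set of sets of models (Slota and Leite 2017), or in which contradictory facts have models, lie outside Definition 1.

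One question remains open. Proposition 16 needs only the original form of fact update, whereas Theorems 3 and 12 use literal inertia. We do not know whether the original form suffices for them too.

## Appendix A. Proofs: Lower Bound for Query Answering

*Proof of Lemma 4.* Put $F=F_J\cup H$.

Suppose that $F\oplus U$ has no model, and pick $L\in\mathcal N$. Trivially $F\oplus U\models F_L$. By literal inertia, $F\oplus F_L\equiv F_L\cup H\models U$. So (P6) gives $F\oplus U\equiv F_L\cup H$, which has a model. This is a contradiction.

Now let $\omega\in[\![F\oplus U]\!]$. By (P1), $\omega\in[\![F_L]\!]$ for some $L\in\mathcal N$. Choose $L'\in\min(\mathcal N,J)$ with $L'\div J\subseteq L\div J$, and put $G=F_{L'}\setminus F_J$. Then $G\subseteq F_L$, so $\omega\in[\![G]\!]$. By literal inertia,

$$F\oplus G\equiv F_{L'}\cup H\models U\mathbin{\dot\wedge}G .$$

By (P1), $F\oplus(U\mathbin{\dot\wedge}G)\models G$. Hence (P6) gives $F\oplus(U\mathbin{\dot\wedge}G)\equiv F_{L'}\cup H$. Since $\omega$ is a model of $(F\oplus U)\mathbin{\dot\wedge}G$, postulate (P5) yields $\omega\in[\![F_{L'}\cup H]\!]$. ∎

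*Proof of Proposition 8.* a) Suppose that $L(c_i)\ne x_i$. By (A1) and symmetry, assume $\alpha_i=\emptyset$. Then all atoms $a_{i,k}$ have the value $1-x_i$. Obtain $L'$ from $L$ by giving $c_i$ and all $b_{i,k}$ the value $x_i$. These are their values in $J_x$, so $L'\div J_x\subsetneq L\div J_x$.

In $L'$ we have $\alpha_i=\Lambda$ and $\beta_i=\emptyset$, and all other rows are unchanged. So (A1)–(A3) hold, and (A4) is vacuous for row $i$. Consider another row, with rank between 1 and $n$. Its content still satisfies $\nu$, and its requirements for $j\ne i$ are unaffected. Its requirement for $j=i$ holds because row $i$ now has rank $n+1$. Thus $L'$ is admissible, contradicting the choice of $L$.

b) Suppose that $L\models\psi$, so that all ranks are at most $n$. Let row $i$ have the largest rank. By (A3), $r_i\ge1$. By (A4) and part a), $D_i$ satisfies $\nu$ and $D_i(u_j)=x_j$ for every $j$. Hence $x$ has a witness.

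Conversely, suppose that $x$ has a witness $y$ but $L\not\models\psi$. By (A2), some row is full. Let $R$ be the set of ranks between 1 and $n$ that occur in $L$. Then $|R|\le n-1$. Define new contents $D'_i$ as follows, where giving a row the rank $r$ means that its rank fields are $\rho_1,\dots,\rho_r$.

- If $r_i=0$, let $D'_i=D_i$.
- If $1\le r_i\le n$, keep the values of the fields $u_j$ and $v_j$, and give the row the rank $r'_i=|\{s\in R\mid s\le r_i\}|$.
- If $r_i=n+1$, assign $(x,y)$ to those fields, and give the row the rank $r'_i=n$.

In the second case $1\le r'_i\le r_i$, and in the third case $D_i=\Lambda$. So $D'_i\subseteq D_i$ for all $i$, with strict inclusion for full rows.

Let $L'$ have the anchors $x$ and the sets $\alpha_i\cap D'_i$ and $\beta_i\cap D'_i$. By part a), $L\div J_x$ consists of the atoms $a_{i,k}$ with $k\in\alpha_i$ and the atoms $b_{i,k}$ with $k\in\beta_i$. The corresponding statement holds for $L'$. Hence $L'\div J_x\subsetneq L\div J_x$.

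Conditions (A1)–(A3) hold in $L'$ by construction. A formerly full row satisfies (A4), since its content satisfies $\nu$ and agrees with all anchors. A row with $1\le r_i\le n$ still satisfies $\nu$. If it disagrees with anchor $j$, then $r_j>r_i$, and there are two cases:

- if $r_j\in R$, then $r'_j>r'_i$ by the definition of the new ranks;
- if row $j$ was full, then $r'_j=n>|R|\ge r'_i$.

So $L'$ is admissible, contradicting the choice of $L$. ∎

*Proof of Corollary 9.* Add a new atom $\bar p$ for each $p\in B$ and call the resulting set $\hat B$. For $L\subseteq B$, put $\hat L=L\cup\{\bar p\mid p\in B\setminus L\}$. For a CNF $\chi$ over $B$, let the program $\tau(\chi)$ contain the rules

$$p\leftarrow{\sim}\bar p.\qquad \bar p\leftarrow{\sim}p.\qquad \leftarrow p,\bar p.$$

for all $p\in B$. In addition, for each clause of $\chi$, let it contain the constraint whose body consists of the complements of the literals of that clause.

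A classical model of $\tau(\chi)$ contains exactly one of $p$ and $\bar p$, and that atom is a fact of the reduct. So, over any alphabet that includes $\hat B$,

$$\mathrm{SE}(\tau(\chi))=\bigcup_{L\models\chi}\mathrm{SE}(F_{\hat L}),\tag{2}$$

where $F_{\hat L}$ is taken over $\hat B$. Furthermore, $\hat L'\div\hat J\subseteq\hat L\div\hat J$ if and only if $L'\div J\subseteq L\div J$.

The proof of Theorem 3, with $\mathcal A=\hat B$ and (2) in place of (1), now shows that $\tau(\phi)\oplus\tau(\mu)\models\tau(\psi)$ if and only if every $x$ has a witness. By (P1), every SE-model of $\tau(\phi)\oplus\tau(\mu)$ has the form $(\hat L,\hat L)$. The answer sets are therefore exactly these $\hat L$, and the entailment holds if and only if they all satisfy $\psi$. ∎

## Appendix B. Proofs: Lower Bound for Answer Sets

*Proof of Theorem 12.* Let $\mathcal L\in\Pi^P_2$ and $t\ge1$. Apply the construction of Section 3 to the formula $\nu_t$ of (C1). We keep the notation of the previous proof and take $\mathcal A=\hat B\cup\{z\}$ for a new atom $z$. For $N\subseteq\hat B$, the program $F_N$ has three SE-models:

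$$N^{\mathsf F}=(N,N),\qquad N^{\mathsf U}=(N,N\cup\{z\}),\qquad N^{\mathsf T}=(N\cup\{z\},N\cup\{z\}).$$

*The first update.* Put $U=\tau(\mu)$. Convert $\phi\vee\mu$ into a CNF of polynomial size by distribution. Let $P$ consist of $\tau(\phi\vee\mu)$ and the rules

$$z\leftarrow c_1,{\sim}q.\qquad z\leftarrow q,{\sim}c_1.\qquad\text{for } q\in\{a_{1,\rho_1},b_{1,\rho_1}\}.$$

One of these bodies holds exactly when $\rho_1\in D_1$. This is the case in all models of $\mu$ and in no model of $\phi$. Therefore

$$\mathrm{SE}(P)=\bigcup_x\mathrm{SE}(F_{\hat J_x})\ \cup\ \bigcup_{L\models\mu}\mathrm{SE}(F_{\hat L}\cup\{z\}).\tag{3}$$

Let $P'=P\oplus U$. By (P1), each of its SE-models is $\hat L^{\mathsf F}$, $\hat L^{\mathsf U}$ or $\hat L^{\mathsf T}$ for an admissible $L$. We claim the following.

- (i) $\hat L^{\mathsf T}\in\mathrm{SE}(P')$ for every admissible $L$.
- (ii) If $\hat L^{\mathsf U}\in\mathrm{SE}(P')$, then $L\in\min(\mu,J_x)$ for some $x$.
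- (iii) For every $x$, some $L\in\min(\mu,J_x)$ has $\hat L^{\mathsf U}\in\mathrm{SE}(P')$.

By Lemma 5, we may update the programs on the right of (3) separately. For admissible $L$, Lemma 4 with $H=\{z\}$ shows that the update of $F_{\hat L}\cup\{z\}$ has exactly one SE-model, namely $\hat L^{\mathsf T}$. This proves (i). It also shows that an SE-model $\hat L^{\mathsf U}$ can only come from some $F_{\hat J_x}$, so Lemma 4 with $H=\emptyset$ proves (ii).

For (iii), Lemma 4 provides $L\in\min(\mu,J_x)$ such that $\hat L^{\mathsf T}$ is an SE-model of $(F_{\hat J_x}\cup\{z\})\oplus U$. By Lemma 5, it is also an SE-model of $F_{\hat J_x}\oplus U$. The atom $z$ occurs in neither $F_{\hat J_x}$ nor $U$, so by language conservation $\hat L\cup\{z\}$ is not an answer set of this program. The program thus has an SE-model $(K,\hat L\cup\{z\})$ with $K\subsetneq\hat L\cup\{z\}$. By (P1) and (2), $K=\hat L$. This proves (iii).

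*The second update.* For $C\subseteq B$, let $G_C=\{{\sim}p\mid p\in\hat B\setminus C\}$. The set $\mathrm{SE}(P')$ is a non-empty union of sets of the forms

$$\{\hat L^{\mathsf F}\},\qquad\{\hat L^{\mathsf T}\},\qquad\{\hat L^{\mathsf U},\hat L^{\mathsf T}\}.$$

They are the sets of SE-models of $F_{\hat L}\cup\{{\sim}z\}$, of $F_{\hat L}\cup\{z\}$ and of $Q_L=F_{\hat L}\cup\{\leftarrow{\sim}z.\}$, respectively.

Put $N=L\cap C$. By literal inertia, updating the first two programs by $G_C$ yields $\{N^{\mathsf F}\}$ and $\{N^{\mathsf T}\}$. For the third, note that $\mathrm{SE}(F_{\hat L})=\mathrm{SE}(Q_L)\cup\{\hat L^{\mathsf F}\}$. Lemma 5 and literal inertia give

$$\{N^{\mathsf F},N^{\mathsf U},N^{\mathsf T}\}=\mathrm{SE}(Q_L\oplus G_C)\cup\{N^{\mathsf F}\}.$$

So $Q_L\oplus G_C$ has the SE-models $N^{\mathsf U}$ and $N^{\mathsf T}$, possibly $N^{\mathsf F}$, and no others. Combining the three cases by Lemma 5 and using (i), we obtain:

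- (iv) Let $N$ be the restriction to $C$ of an admissible interpretation. Then $N\cup\{z\}$ is an answer set of $P'\oplus G_C$ if and only if no $L$ has both $\hat L^{\mathsf U}\in\mathrm{SE}(P')$ and $L\cap C=N$.

*The reduction.* For each row $i$ and each $e\in\{a_{i,\rho_{n+1}},b_{i,\rho_{n+1}}\}$, put $C_e=\{c_1,\dots,c_t,c_i,e\}$. A *test* for $w\in\{0,1\}^t$ is a pair $(e,N)$ where $N\subseteq C_e$ assigns $w$ to $c_1,\dots,c_t$ and assigns different values to $c_i$ and $e$. The test *passes* if $N\cup\{z\}$ is an answer set of $P\oplus U\oplus G_{C_e}$. There are at most $4n$ tests for $w$. Each such $N$ is the restriction of an admissible interpretation in which all rows are full, so (iv) applies to it.

Suppose that a test $(e,N)$ for $w$ fails. By (iv) and (ii), $N=L\cap C_e$ for some $x$ and some $L\in\min(\mu,J_x)$. Then $L\not\models\psi$. By Proposition 8, $x$ has prefix $w$ and has no witness. Hence $w\notin\mathcal L$.

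Conversely, suppose that $w\notin\mathcal L$. Choose $x$ with prefix $w$ and without a witness, and take $L$ from (iii). By Proposition 8, $L$ has the anchors $x$ and violates $\psi$. So one of the atoms $e$ differs in $L$ from the anchor of its row. Then $(e,L\cap C_e)$ is a test for $w$, and it fails by (iv).

Thus $w\in\mathcal L$ if and only if all tests for $w$ pass. All the programs and tests can be computed in polynomial time, which proves a).

For b), observe that the $2n$ sequences $P,U,G_{C_e}$ depend on $t$ but not on $w$. If $\oplus$ is compilable, their translations form an advice string of polynomial length. Given this advice, passing a test is a $\Sigma^P_2$ condition by (C4), and so is passing all of the at most $4n$ tests. Hence $\mathcal L\in\Sigma^P_2/\mathrm{poly}$, and (C3) applies. ∎

## Appendix C. Proofs: Properties of the Induced Operators

**Lemma 17 (Properties of the selections).** *Write $\sigma$ for $\sigma_h$, and let $\mathcal M$ be non-empty.*

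1. *If $h\ne5$ and $\mathcal N'\subseteq\mathcal N$, then $\sigma(J,\mathcal M,\mathcal N)\cap\mathcal N'\subseteq\sigma(J,\mathcal M,\mathcal N')$.*
2. *If $h\neq6$ and $\sigma(J,\mathcal M,\mathcal N)\subseteq\mathcal N'\subseteq\mathcal N$ for all $J\in\mathcal M$, then $\sigma(J,\mathcal M,\mathcal N')=\sigma(J,\mathcal M,\mathcal N)$ for all $J\in\mathcal M$.*
3. *$\sigma(J,\{J\},\mathcal N)\cap\sigma(J,\{J\},\mathcal N')\subseteq\sigma(J,\{J\},\mathcal N\cup\mathcal N')$.*
4. *If $\mathcal N=\mathrm{Mod}(G)$ for a consistent set of facts $G$, then $\sigma(J,\mathcal M,\mathcal N)\subseteq\{J\triangleleft G\}$. Equality holds if $d(\{J\},\mathcal N)=d(\mathcal M,\mathcal N)$.*

*Proof.* 1. The case $J\in\mathcal N$ is immediate. Otherwise, the conditions defining $\sigma_0$ and $\sigma_6$ are inherited by subsets. For $\sigma_8$, a member of the left-hand side shows that $d(\mathcal M,\mathcal N')=d(\mathcal M,\mathcal N)$.

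2. Assume that $\mathcal N$ is non-empty. For $\sigma_0$, a subset of a finite partial order that contains all minimal elements has the same minimal elements. For $\sigma_5$, either the least member of $\mathcal N$ lies in $\mathcal N'$, or $\mathcal N'=\mathcal N$. For $\sigma_8$, the selection is non-empty for some $J$, so the two distances agree and the same interpretations attain them.

3. If $J\in\mathcal N\cup\mathcal N'$, the left-hand side is included in $\{J\}$. Otherwise, the claim follows directly from the definitions of $\sigma_0$, $\sigma_6$ and $\sigma_8$. For $\sigma_5$, a least member of the union is also least in whichever of the two sets contains it. If there is no such member, the right-hand side is the whole union.

4. Any other member of $\mathcal N$ differs from $J$ on an atom that does not occur in $G$, and flipping that atom gives a closer member of $\mathcal N$. The interpretation $J\triangleleft G$ is least from $J$. It is therefore selected by $\sigma_0$, $\sigma_5$ and $\sigma_6$, and by $\sigma_8$ under the stated condition. ∎

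*Proof of Proposition 14.* Write $\oplus$ for $\oplus_h$, and put $\mathcal M=\mathrm{Mod}(P)$ and $\mathcal N=\mathrm{Mod}(U)$. For $X=(I,J)\in\mathrm{SE}(P)$, Definition 13 gives

$$(L,L)\in E_X(P,U)\quad\text{if and only if}\quad L\in\sigma(J,\mathcal M,\mathcal N).\tag{4}$$

*(P1)–(P4) and (P8).* Postulates (P1), (P2) and (P4) are immediate. If $\mathcal M$ and $\mathcal N$ are non-empty, then the selection is non-empty for some $J\in\mathcal M$, so (4) gives (P3). For $h\ne8$ the selection does not depend on $\mathcal M$, which gives (P8).

*(P5), for $h\neq5$.* Let $Y\in E_X(P,U)\cap\mathrm{SE}(V)$ and $W=U\mathbin{\dot\wedge}V$. If $X\in\mathrm{SE}(U)$, then $Y$ is an SE-model of both $P$ and $W$, so $Y\in E_Y(P,W)$. Otherwise $X\notin\mathrm{SE}(W)$, and $Y\in E_X(P,W)$ by Lemma 17(1).

*(P6), for $h\ne6$.* It suffices to show that $P\oplus U\models W\models U$ implies $P\oplus W\equiv P\oplus U$. Under the hypotheses of (P6), this applies to both $U$ and $V$ with $W=U\mathbin{\dot\wedge}V$.

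Assume that $P$ has SE-models, the other case being trivial. By (4) and Lemma 17(2), the selections for $U$ and $W$ coincide. Let $X\in\mathrm{SE}(P)$. If $X\in\mathrm{SE}(U)$, then $X\in\mathrm{SE}(P\oplus U)\subseteq\mathrm{SE}(W)$, so $E_X(P,W)=\{X,X^*\}=E_X(P,U)$. Otherwise, $E_X(P,W)=E_X(P,U)\cap\mathrm{SE}(W)=E_X(P,U)$.

*(P7).* Let $\mathrm{SE}(P)=\{X,X^*\}$. All members of $E_{X^*}(P,U)$ have the form $(L,L)$, so (4) gives $\mathrm{SE}(P\oplus U)=E_X(P,U)$ for every $U$. Let $Y\in E_X(P,U)\cap E_X(P,V)$. If $X$ is an SE-model of $U$ or of $V$, then $Y\in\{X,X^*\}=E_X(P,U\mathbin{\dot\vee}V)$. Otherwise, Lemma 17(3) applies.

*Literal inertia.* Let $X=(I,J)\in\mathrm{SE}(F)$ and $Y=(K,L)\in E_X(F,G)$. If $X\in\mathrm{SE}(G)$, then $Y$ satisfies $F\cup G$ and hence $F\triangleleft G$. Otherwise, $Y$ satisfies $G$, and $L=J\triangleleft G$ by Lemma 17(4). Consider an atom $p$ that does not occur in $G$. If ${\sim}p\in F$, then $p\notin L$. If $p\in F$, then $p\in L$ and $p\notin J\setminus I$, so $p\in K$. Thus $Y\in\mathrm{SE}(F\triangleleft G)$.

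Conversely, let $Y=(K,L)\in\mathrm{SE}(F\triangleleft G)$. Obtain $X=(I,J)$ by resetting, in both components, the atoms on which $F$ and $G$ conflict to their values in $F$. Then $X\in\mathrm{SE}(F)$. If there is no conflict, then $Y=X\in E_X(F,G)$. Otherwise $X\notin\mathrm{SE}(G)$, $J\setminus I=L\setminus K$ and $L=J\triangleleft G$. Moreover, $|L\div J|$ is the number of conflicts, which equals $d(\mathrm{Mod}(F),\mathrm{Mod}(G))$. So $Y\in E_X(F,G)$ by Lemma 17(4).

*Language conservation.* Suppose that $z$ occurs in neither $P$ nor $U$, and that $(L,L)\in\mathrm{SE}(P\oplus U)$ with $z\in L$. Both $\mathcal M$ and $\mathcal N$ are closed under flipping $z$. By (4), $L\in\sigma(J,\mathcal M,\mathcal N)$ for some $J\in\mathcal M$.

We may assume that $z\in J$. Otherwise, $L\setminus\{z\}\in\mathcal N$ is closer to $J$ than $L$ is. This is possible only if $h=5$ and $\mathcal N$ has no least member from $J$. By symmetry it then has none from $J\cup\{z\}$, so we can replace $J$ by $J\cup\{z\}$.

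Now $X=(J\setminus\{z\},J)$ is an SE-model of $P$, and $Y=(L\setminus\{z\},L)$ is an SE-model of $U$. If $X\in\mathrm{SE}(U)$, then $J\in\mathcal N$, so $L=J$ and $Y=X\in E_X(P,U)$. Otherwise $Y\in E_X(P,U)$ by definition. Hence $L$ is not an answer set.

*Query answering.* To refute $P\oplus U\models Q$, guess $X\in\mathrm{SE}(P)$ and $Y\notin\mathrm{SE}(Q)$, and verify that $Y\in E_X(P,U)$. For $h=6$ this takes polynomial time, and for $h=0$ it takes one NP call.

For $h\in\{5,8\}$, we first compute a numerical *parameter* by binary search, using logarithmically many NP calls. For $h=8$, the parameter is $d(\mathcal M,\mathcal N)$, or 0 if one of the two sets is empty.

For $h=5$, the parameter is the number of literals that hold in at least one member of $\mathcal N$. Given this number, a non-deterministic machine can guess these literals together with a model for each. If $\mathcal N$ is non-empty, it thereby obtains the set $G$ of literals that hold throughout $\mathcal N$. A least member from $J$ exists if and only if $J\triangleleft G\in\mathcal N$, and it then equals $J\triangleleft G$.

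In both cases, once the parameter is known, the condition $Y\in E_X(P,U)$ is in NP and makes no further reference to $P$. One more NP call therefore decides the query.

*Compilability.* Let $h\in\{5,6,8\}$ and $\mathcal S_i=\mathrm{SE}(P_0\oplus\dots\oplus P_i)$. Given the parameters of the first $i$ updates, membership in $\mathcal S_i$ is in NP: guess a chain $X_0,\dots,X_i$ and verify each step. The next parameter can then be computed with NP calls, so all parameters are computable in polynomial time with an NP oracle. For $h=6$, no parameters are needed.

Two further calls decide whether $(L,L)\in\mathcal S_k$ and whether some $(K,L)$ with $K\subsetneq L$ belongs to $\mathcal S_k$. Checking an answer set is thus in $\Delta^P_2\subseteq\Sigma^P_2$.

Apply (C1) to the complement of this problem, and fix the input bits that encode the alphabet and the sequence. This describes the answer sets by a formula $\exists u\,\forall v\,\theta$, where $\theta$ is in 3DNF and the free variables are the atoms of $\mathcal A$. Applying (C4), with the atoms of $\mathcal A$ and $u$ as the outer variables, yields the required program in polynomial time. ∎

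*Proof of Proposition 16.* Let $F$ contain all atoms of $\mathcal A$ as facts. We first show that $F\oplus G\equiv F\triangleleft G$ for every consistent set of facts $G$. Put $N=\{p\in\mathcal A\mid{\sim}p\notin G\}$ and let $(K,L)\in\mathrm{SE}(F\oplus G)$. Then $(L,L)$ is also an SE-model.

By (P1), $G\cup L$ is a consistent set of facts. By (P4) and (P5), $(L,L)$ is an SE-model of $F\oplus(G\cup L)$, and by (P1), $L$ is an answer set of that program. Fact update gives $L=N$. Since $N$ is also an answer set of $F\oplus G$, we obtain $\mathrm{SE}(F\oplus G)=\{(N,N)\}$, as required.

The proof of Lemma 4 uses literal inertia only with the first argument $F_J\cup H$. The lemma therefore holds for $J=B=\mathcal A$.

Now let $\nu_1,\dots,\nu_k$ be CNFs over disjoint sets of atoms $V_1,\dots,V_k$. Let $\mathcal A$ consist of these atoms and new atoms $s_1,\dots,s_k$, and read $s_{k+1}$ as false. Let $\chi$ be the CNF expressing

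$$s_{i+1}\to s_i,\qquad s_{i+1}\to v,\qquad v\to s_i,\qquad (s_i\wedge\neg s_{i+1})\to\nu_i$$

for all $i\le k$ and $v\in V_i$.

Call the number of true atoms $s_i$ the *height* of a model of $\chi$. The heights that occur are 0 and the indices of the satisfiable $\nu_i$. A model of greater height properly contains every model of smaller height. Hence all members of $\min(\chi,\mathcal A)$ have the greatest height that occurs.

Let $\chi'$ consist of the clause $s_1$ and the clauses $s_i\to s_{i+1}$ for even $i\le k$. A model of $\chi$ satisfies $\chi'$ exactly when its height is odd. By Lemma 4, $F\oplus\langle\chi\rangle\models\langle\chi'\rangle$ if and only if the greatest height is odd, and (C2) applies. ∎

## References

Alferes, J. J., Leite, J. A., Pereira, L. M., Przymusinska, H., and Przymusinski, T. C. 2000. Dynamic updates of non-monotonic knowledge bases. *Journal of Logic Programming* 45.

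Cadoli, M., Donini, F. M., Liberatore, P., and Schaerf, M. 1999. The size of a revised knowledge base. *Artificial Intelligence* 115.

Dalal, M. 1988. Investigations into a theory of knowledge base revision. In *Proc. AAAI*.

Delgrande, J. P., Jin, Y., and Pelletier, F. J. 2008. Compositional belief update. *Journal of Artificial Intelligence Research* 32.

Delgrande, J. P., Schaub, T., Tompits, H., and Woltran, S. 2013. A model-theoretic approach to belief change in answer set programming. *ACM Transactions on Computational Logic* 14.

Eiter, T., Fink, M., Sabbatini, G., and Tompits, H. 2002. On properties of update sequences based on causal rejection. *Theory and Practice of Logic Programming* 2.

Eiter, T. and Gottlob, G. 1992. On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence* 57.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

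Fang, L., Wan, H., Liu, X., Fang, B., and Lai, Z. 2018. Dependence in propositional logic: Formula-formula dependence and formula forgetting – application to belief update and conservative extension. arXiv:1806.11304.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Herzig, A. and Rifi, O. 1999. Propositional belief base update and minimal change. *Artificial Intelligence* 115.

Katsuno, H. and Mendelzon, A. O. 1991. On the difference between updating a knowledge base and revising it. In *Proc. KR*.

Liberatore, P. 2000. The complexity of belief update. *Artificial Intelligence* 119.

Liberatore, P. and Schaerf, M. 1996. The complexity of model checking for belief revision and update. In *Proc. AAAI*.

Nebel, B. 1998. How hard is it to revise a belief base? In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, vol. 3. Kluwer.

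Peppas, P., Williams, M.-A., Chopra, S., and Foo, N. 2015. Relevance in belief revision. *Artificial Intelligence* 229.

Slota, M. 2012. *Updates of Hybrid Knowledge Bases*. Ph.D. thesis, Universidade Nova de Lisboa.

Slota, M. and Leite, J. 2014. The rise and fall of semantic rule updates based on SE-models. *Theory and Practice of Logic Programming* 14. arXiv:1306.3884.

Slota, M. and Leite, J. 2017. Exception-based knowledge updates. arXiv:1706.00585.

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3.

Turner, H. 2003. Strong equivalence made easy: Nested expressions and weight constraints. *Theory and Practice of Logic Programming* 3.

Wagner, K. W. 1987. More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science* 51.

Winslett, M. 1990. *Updating Logical Databases*. Cambridge University Press.

Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3.

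Yap, C. K. 1983. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26.
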